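# The π²/2 Threshold: Covariance Sandwiches, Glauber Gaps, and Hardness for Ising Systems with Large Negative Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider Ising measures $\mu_{J,h}(\sigma)\propto\exp(\frac12\sigma^\top J\sigma+\langle h,\sigma\rangle)$ whose zero-diagonal coupling matrix has spectrum in $[-a,b]$. Let $b_c(a)$ be the supremum of those $b$ for which all such measures, in every dimension and every field, have a uniformly positive Glauber spectral gap. We prove that
$$b_c(a)=\frac{\pi^2/2+o(1)}{\ln a}\qquad(a\to\infty).$$
The threshold is also computational: for large $a$ and $b=\pi^2/(2\ln a)$, approximating the partition function within a certain exponential factor is NP-hard. The lower bound on $b_c$ comes from a dimension-free theorem for couplings $J=-K$, with $K\succeq0$ of arbitrary rank and norm. Suppose that the diagonal of $K\ln(I+K)$ is at most $\pi^2/2-\delta$, and that the diagonal of $K$ is small in terms of $\delta$ and $\varepsilon$. Then in every field the gap is at least $1-\varepsilon$, and the inverse covariance lies between $K+(1-\varepsilon)\rho^{-1}$ and $K+(1+\varepsilon)\rho^{-1}$, where $\rho$ is the diagonal matrix of spin variances. We also deduce that the least Gaussian variance making every Rademacher sum of $n$ vectors in the unit ball log-concave is $(2/\pi^2+o(1))\ln n$.

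**Keywords:** Ising model, Hubbard–Stratonovich transform, Brascamp–Lieb inequality, Glauber spectral gap, sharp threshold.
**MSC 2020:** 82B20, 60E15, 60J27, 68Q17.

## 1 Introduction

For a symmetric matrix $J\in\mathbb R^{n\times n}$ and a field $h\in\mathbb R^n$, let
$$\mu_{J,h}(\sigma)=\frac1{Z(J,h)}\exp\Big(\tfrac12\sigma^\top J\sigma+\langle h,\sigma\rangle\Big),\qquad\sigma\in\{-1,+1\}^n.$$
The diagonal of $J$ does not affect this measure. Dimension-free functional inequalities hold when $\lambda_{\max}(J)-\lambda_{\min}(J)<1$ [2, 3]. Eriksson [1] derives the covariance ceiling $(I-A)^{-1}$ and the gap floor $1-\lambda_{\max}(A)$ for every diagonal shift $A=J+D$ with $0\prec A\prec I$.

Neither conclusion involves the bottom of the spectrum of $A$. The hypothesis $A\succ0$ is needed because $A$ serves as a Gaussian covariance, and it makes a negative eigenvalue as costly as a positive one. For continuous log-concave spins, negative eigenvalues cost nothing. We determine their asymptotic cost for binary spins.

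Let $\mathcal J(a,b)$ be the set of symmetric zero-diagonal matrices, of any size, with spectrum in $[-a,b]$. With $\lambda_1(-L_G)$ the continuous-time heat-bath Glauber gap, put
$$b_c(a)=\sup\Big\{b:\ \inf_{J\in\mathcal J(a,b),\,h}\lambda_1(-L_G)>0\Big\}.$$

The span condition gives $b_c(a)\ge1-a$, and it was improved in [4]. The sampler of Koehler, Lee and Risteski [5] allows negative outliers at a cost exponential in their total size. The closest work is that of Mikulincer and Sohn [6]. They prove a modified log-Sobolev inequality for $J=A-K$, where $0\preceq A\prec I$ and $K\succeq0$ has rank one and diagonal $O(n^{-c})$, by approximating the covariance of the rank-one model.

Guo, Spielman and Zhang [8] obtain a gap whenever $\lambda_{\max}(\tanh J)<1$, with $\tanh$ applied entrywise; see also Wang [7]. As a guarantee for all of $\mathcal J(a,b)$, this criterion requires $b=O(a^{-1/2})$. Indeed, for three blocks of $M$ spins with coupling $-b$ within blocks and $b/2$ between them, $a\asymp bM$ and $\lambda_{\max}(\tanh J)\gtrsim b^3M$. Hardness for span greater than one is proved in [9].

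Our results are the following.

1. *Covariance sandwich and gap floor (Theorem 2.1).* If $K\succeq0$ has sufficiently small diagonal and the diagonal of $K\ln(I+K)$ stays a fixed amount below $\pi^2/2$, then the gap of $\mu_{-K,h}$ is at least $1-\varepsilon$, and its inverse covariance is close to $K+\rho^{-1}$.
2. *Anisotropic ceiling without positivity (Corollary 2.2).* Such a $K$ can be subtracted from the matrix $A$ in the covariance and gap bounds of [1], at a cost $\varepsilon$.
3. *Sharp threshold (Theorem 7.2).* As $a\to\infty$, $b_c(a)\ln a\to\pi^2/2$. The same constant governs approximate counting and the log-concavity of smoothed Rademacher sums.

The proof compares two rates. Revealing spins at rate one for time $t$ amplifies the error of the approximation $\mathrm{Cov}^{-1}\approx K+\rho^{-1}$ by $e^t$. It also shrinks the large eigenvalues of $K$, which makes room for a Hubbard–Stratonovich step. If the diagonal of $K\ln(I+K)$ is about $\beta$, this step supplies Gaussian noise of variance about $t/\beta$ along each column of the interaction. Along that column, the corresponding row of the error is nearly $2$-periodic with mean zero, so the noise damps it by $e^{-\pi^2t/(2\beta)}$. Damping wins when $\beta<\pi^2/2$.

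Revealing coordinates and noisy linear statistics is the localization method of [10, 11]. The differential inequality in Section 4 is a form of trickle-down [12, 4].

### Notation and Preliminaries

Write $\Sigma=\mathrm{Cov}(\sigma)$, $\rho_j=\Sigma_{jj}$ and $\rho=\mathrm{diag}(\rho_j)$. For $M\succeq0$, put $|x|_M^2=x^\top Mx$. The standard basis vectors are $\mathbf e_j$. Restrictions $x_S$ and principal submatrices $M_S$ are extended by zero when convenient.

Every function can be written $f=f_j+\sigma_jD_jf$, with $f_j$ and $D_jf$ not depending on $\sigma_j$. Let $w_j=h_j+\sum_{k\ne j}J_{jk}\sigma_k$ be the local field. The Glauber Dirichlet form is $\mathcal E=\sum_j\mathcal E_j$, where
$$\mathcal E_j(f)=\mathbb E\,\mathrm{Var}(f\mid\sigma_{-j})=\mathbb E\big[\mathrm{sech}^2(w_j)(D_jf)^2\big],$$
and $\lambda_1(-L_G)=\inf_f\mathcal E(f)/\mathrm{Var}f$. Further conditioning can only decrease $\mathcal E_j(f)$ on average.

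To $f$ we attach the vectors
$$X=\mathrm{Cov}(\sigma,f),\qquad\chi=\rho^{-1}X,\qquad u=\Sigma^{-1}X.$$
Since $\sigma_i$ is binary, $\mathbb E[f\mid\sigma_i]$ is affine with slope $\chi_i$. Hence
$$\mathbb E\,\mathrm{Var}(f\mid\sigma_i)=\mathrm{Var}f-\rho_i\chi_i^2,\qquad\mathbb E\,\mathrm{Cov}(\sigma,f\mid\sigma_i)=X-\chi_i\Sigma\mathbf e_i.\tag{1}$$

The Brascamp–Lieb inequality [13] states that $\mathrm{Var}\,g\le\mathbb E[\nabla g^\top(\nabla^2U)^{-1}\nabla g]$ under a density $e^{-U}$ with $\nabla^2U\succ0$. We use it as in [1, 2, 14]. Let $P\succeq0$ and $Y=P\sigma+\xi$, with $\xi\sim\mathcal N(0,P)$ independent of $\sigma$. Given $Y=y$, the spins have law $\mu_{J-P,h+y}$; call its covariance $\Sigma_y$. If $P\succ0$, the potential of $Y$ has Hessian $P^{-1}-\Sigma_y$. If also $\Sigma_y^{-1}\succ P$ for all $y$, then $P+P\Sigma P=\mathrm{Cov}(Y)\preceq\mathbb E(P^{-1}-\Sigma_Y)^{-1}$. This rearranges to
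$$\Sigma\preceq\mathbb E(\Sigma_Y^{-1}-P)^{-1}.\tag{2}$$

## 2 Two-Sided Covariance Sandwich and Glauber Gap Floor

**Theorem 2.1 (Covariance and Gap Below π²/2).** *For all $\delta,\varepsilon\in(0,1)$ there is $b_0>0$ with the following property. Let $K\succeq0$ be a matrix of any size such that*
$$\max_jK_{jj}\le b_0,\qquad\max_j\big(K\ln(I+K)\big)_{jj}\le\frac{\pi^2}2-\delta,\tag{3}$$
*where $\ln$ is the matrix logarithm. Then, for every $h$, the measure $\mu_{-K,h}$ satisfies:*

(a) ***Covariance sandwich.*** $\;K+(1-\varepsilon)\rho^{-1}\preceq\Sigma^{-1}\preceq K+(1+\varepsilon)\rho^{-1}$.

(b) ***Gap floor.*** *For every $f$, both $\mathrm{Var}f$ and $\sum_j\mathrm{Cov}(\sigma_j,f)^2/\rho_j$ are at most $\mathcal E(f)/(1-\varepsilon)$.*

The proof occupies Sections 3–6. Condition (3) does not bound $\|K\|_{\rm op}$. For example, it holds uniformly in the volume for a small multiple of the lattice Coulomb kernel on a torus of dimension at least three, with the zero mode removed.

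**Corollary 2.2 (Anisotropic Ceiling Without Positivity).** *Let $K\succeq0$ satisfy (3). Suppose $J+D=A-K$, where $D$ is diagonal and $0\preceq A\prec(1-\varepsilon)I$. Put $M=((1-\varepsilon)I-J-D)^{-1}$. Then for all $h$ and $x$, under $\mu_{J,h}$,*
$$\Sigma\preceq M,\qquad\ln\mathbb Ee^{\langle x,\sigma-\mathbb E\sigma\rangle}\le\tfrac12x^\top Mx,\qquad\lambda_1(-L_G)\ge1-\varepsilon-\lambda_{\max}(A).$$

*Proof.* By continuity assume $A\succ0$, and put $\alpha=\lambda_{\max}(A)$. Observe $Y$ with $P=A$, so that the posterior is $\mu_{-K,h+Y}$. Theorem 2.1(a) and (2) give $\Sigma\preceq M$. Integrating this twice along $h+sx$ gives the second claim.

For the gap we follow the variance chain of [1]. The gradient of $y\mapsto\mathbb E[f\mid Y=y]$ is $\mathrm{Cov}(\sigma,f\mid Y=y)$. The potential of $Y$ has Hessian at least $\frac1\alpha-\frac1{1-\varepsilon}\ge\frac{1-\varepsilon-\alpha}{\alpha}$. Total variance, Brascamp–Lieb and Theorem 2.1(b) give
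$$\mathrm{Var}f\le\Big(1+\frac\alpha{1-\varepsilon-\alpha}\Big)\frac{\mathcal E(f)}{1-\varepsilon}=\frac{\mathcal E(f)}{1-\varepsilon-\alpha}.\qquad\square$$

## 3 Pinning and the Hubbard–Stratonovich Noise Budget

Fix $0<\beta_0<\beta_1<\pi^2/2$ and $t\ge5$. For a large parameter $\ell$, Sections 3–6 use the notation
$$p=e^{-t},\qquad v=t/\beta_1,\qquad\vartheta=4e^{-\pi^2v/2},\qquad b=5/\ell,\qquad\eta=\ell^{-1/2}.$$
Constants $C$, and those in $O(\cdot)$, depend only on $\beta_0,\beta_1,t$. Terms $o(1)$ tend to zero as $\ell\to\infty$ with these three parameters fixed, *uniformly in everything else, including the dimension*.

Let $\Lambda(x)=\ell+\ln(1+x)$. The function $1/\Lambda$ is holomorphic off $(-\infty,-\frac12]$, is positive on $[0,\infty)$, vanishes at $+\infty$, and maps the upper half-plane into the lower one. It is therefore a Stieltjes function [15, Ch. 7]: $1/\Lambda(x)=\int(s+x)^{-1}\nu(ds)$ for a positive measure $\nu$ on $(0,\infty)$. With $q_s(x)=x/(s+x)$, define
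$$\kappa(x)=\int q_s(x)\,\nu(ds)=\frac x{\Lambda(x)},\qquad\omega(x)=\int q_s(x)^2\,\nu(ds)=\frac{x^2}{(1+x)\Lambda(x)^2}.$$
The second formula follows by differentiating $1/\Lambda$. Directly from these expressions,
$$\kappa(x)\le\frac x\ell,\qquad\omega(x)\le\frac x{\ell^2},\qquad\frac{\kappa(x)^2}{\omega(x)+1/\ell}\le x.\tag{4}$$

Fix $n$ and $\beta\in[0,\beta_0]$. Let $\mathcal K(\beta)$ consist of the matrices $K$ of size at most $n$ such that
$$0\preceq K\preceq\kappa(B)\quad\text{for some }B\succeq0\text{ with }\max_jB_{jj}\le\beta.$$
Such a matrix has $K_{jj}\le b$. A *model* is a measure $\mu_{-K,h}$ together with its interaction $K\in\mathcal K(\beta)$; the field is arbitrary.

We observe a sample $\sigma$ from a model in three stages.

1. Each site has an independent rate-one exponential clock, and its spin is revealed when the clock rings. Let $S_\tau$ be the unrevealed set at time $\tau$, and let $S=S_t$.
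2. At time $t$, reveal $Y=P\sigma+\xi$, where $\xi\sim\mathcal N(0,P)$ and
$$K'=\kappa(B_S),\qquad P=K'-K_S+\eta I_S.$$
The posterior $\mu'$ has interaction $K'+\eta I_S$. We drop the diagonal term and regard its interaction as $K'$.
3. Run the clocks for an additional independent time, uniform on $[0,\sqrt b]$. This leaves a set $S^*$ and a posterior $\mu^*$ with interaction $K'_{S^*}$.

Primes and stars mark quantities computed in $\mu'$ and $\mu^*$. Conditioning on "the clocks" includes the additional time.

**Lemma 3.1 (Noise Budget).** *The class $\mathcal K(\beta)$ is closed under principal submatrices, and $P\succeq\eta I_S$. In particular, every posterior above is a model. Moreover, for each $j$,*
$$\mathbb P\big(j\in S\text{ and }P\not\succeq v\,K'\mathbf e_j\mathbf e_j^\top K'\big)=o(1).$$

*Proof.* Write $B_\tau=B_{S_\tau}$ and
$$\Delta_{i,\tau}=\int q_s(B_{\tau-})\mathbf e_i\mathbf e_i^\top q_s(B_{\tau-})\,\nu(ds).$$
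Then $\sum_i\Delta_{i,\tau}=\omega(B_{\tau-})$, and $\|\Delta_{i,\tau}\|_{\rm op}\le\omega(B_{\tau-})_{ii}\le5/\ell^2$.

Suppose clock $i$ rings at time $\tau$, and put $G=(s+B_{\tau-})^{-1}$. For $x$ supported in $S_\tau$, the Schur complement formula and $G_{ii}\le1/s$ give
$$x^\top\big(q_s(B_\tau)-q_s(B_{\tau-})\big)x=\frac{s(x^\top G\mathbf e_i)^2}{G_{ii}}\ge\big(x^\top q_s(B_{\tau-})\mathbf e_i\big)^2.$$
Thus $\kappa(B_\tau)-\kappa(B_{\tau-})\succeq\Delta_{i,\tau}\succeq0$ as forms on $\mathbb R^{S_\tau}$. This proves the first assertions. As forms on $\mathbb R^S$, it also gives
$$P\succeq\eta I+\sum_{\rm rings}\Delta_{i,\tau},\qquad P\succeq K'-\kappa(B_\tau)\succeq0\quad(\tau\le t),\tag{5}$$
where the sum is over the rings up to time $t$.

Let $y_\tau=\frac{\kappa}{\omega+1/\ell}(B_{\tau-})\mathbf e_j$. By (4), $y_\tau^\top\omega(B_{\tau-})y_\tau\le\beta_0$ and $|y_\tau|^2\le5\ell$. Define $\zeta$ and $\Xi$ by
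$$\int_0^t\kappa(B_\tau)\mathbf e_j\,d\tau=\sum_{\rm rings}\Delta_{i,\tau}y_\tau+\zeta,\qquad\Xi=\sum_{\rm rings}y_\tau^\top\Delta_{i,\tau}y_\tau.$$
The first sum has compensator $\int_0^t(\kappa(B_\tau)\mathbf e_j-y_\tau/\ell)\,d\tau$. Its martingale part has second moment $\mathbb E\int_0^t\sum_i|\Delta_{i,\tau}y_\tau|^2d\tau\le25t/\ell^2$. Hence $\mathbb E|\zeta|^2\le C/\ell$.

The sum $\Xi$ has compensator at most $\beta_0t$ and jumps at most $25/\ell$. Its martingale part therefore has variance at most $C/\ell$. With probability $1-o(1)$ we thus have
$$\sqrt\Xi+|\zeta|/\sqrt\eta+t\sqrt b\le\sqrt{\beta_1t}.$$

On this event, let $j\in S$ and $x\in\mathbb R^S$. By (5) and Cauchy–Schwarz,
$$\Big|x^\top\sum_{\rm rings}\Delta_{i,\tau}y_\tau\Big|\le|x|_P\sqrt\Xi,\qquad|x^\top\zeta|\le\frac{|x|_P|\zeta|}{\sqrt\eta},\qquad|x^\top(K'-\kappa(B_\tau))\mathbf e_j|\le|x|_P\sqrt b.$$
Together these give $t|x^\top K'\mathbf e_j|\le\sqrt{\beta_1t}\,|x|_P$, as required. $\square$

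For a model, define
$$R=\Sigma^{-1}-K,\qquad E=\rho^{1/2}R\rho^{1/2}-I.$$
Let $\varepsilon_*=\varepsilon_*(\beta)$ be the supremum of $\|E\|_{\rm op}$ over all models. **Until Step 2 of Section 6, we assume $\varepsilon_*\le1/10$.** Then $\Sigma\preceq\rho/(1-\varepsilon_*)$, $K\Sigma K\preceq K$ and $K\Sigma=I-R\Sigma$. Consequently
$$|\chi|_\rho\le\frac{|u|_\rho}{1-\varepsilon_*},\qquad|\rho^{-1}\Sigma x|_\rho\le2|x|_\rho,\qquad|K\Sigma x|_\rho\le3|x|_\rho,\qquad|(K\Sigma)_{jj}|\le\sqrt b.\tag{6}$$

**Lemma 3.2 (Single-Site Estimates).** *Every model has the following properties.*

(a) *Let $\tilde\rho$ be the variance matrix of a posterior at any stage. Put $r_j=\tilde\rho_j/\rho_j$ for unrevealed $j$, and $r_j=1$ otherwise. For each fixed $q\ge1$, conditionally on the clocks, $\mathbb E|r_j^{\pm1}-1|^q=o(1)$.*

(b) *$E_{jj}=o(1)$.*

(c) *Put $\bar D_jf=\frac12\sum_\pm\mathbb E[D_jf\mid\sigma_j=\pm1]$. Then*
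$$\rho_j(\bar D_jf)^2\le(1+o(1))\mathcal E_j(f),\qquad\rho_j\,\mathrm{Cov}(w_j,D_jf\mid\sigma_j=\pm1)^2\le o(1)\mathcal E_j(f).$$

*Proof.* In every field, $\mathrm{Var}(K\sigma)_j\le b$. Integrating twice shows that $(K\sigma)_j$ is sub-Gaussian with variance proxy $b$. Put $\bar w=\mathbb Ew_j$ and $\pi_\pm(w)=e^{\pm w}/(2\cosh w)$. The functions $\ln\pi_\pm$ are $2$-Lipschitz.

(a) Given $\sigma_{-j}$ and $Y$, the local field at $j$ is $\tilde w=w_j+P_{jj}\sigma_j+\xi_j$. Before Stage 2, take $\tilde w=w_j$. Let $\mathcal G$ be the observed information. By Jensen's inequality,
$$W^{-1}\le\frac{\mathbb P(\sigma_j=\pm1\mid\mathcal G)}{\pi_\pm(\bar w)}\le W,\qquad W=\mathbb E\big[e^{2|\tilde w-\bar w|}\mid\mathcal G\big].$$
Since $P_{jj}\le b+\eta$, we have $W\to1$ in every $L^q$. Comparing with the case of no observation proves (a). The same argument shows that $\pi_\pm(w_j)/\mathbb P(\sigma_j=\pm1)$, $\rho_j\cosh^2w_j$ and their reciprocals tend to $1$ in every $L^q$.

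(b) The number $1/(\Sigma^{-1})_{jj}$ is the residual variance in the linear regression of $\sigma_j$ on $\sigma_{-j}$. It lies between $\mathbb E\,\mathrm{sech}^2w_j=(1-o(1))\rho_j$ and $\rho_j$. Also $K_{jj}\le b$.

(c) For any function $\varphi$ of $\sigma_{-j}$, Cauchy–Schwarz gives
$$\rho_j\,\mathbb E[\varphi D_jf\mid\sigma_j=\pm1]^2\le\mathcal E_j(f)\;\mathbb E\Big[\varphi^2\rho_j\cosh^2(w_j)\frac{\pi_\pm(w_j)^2}{\mathbb P(\sigma_j=\pm1)^2}\Big].$$
Take $\varphi=1$, and then $\varphi=w_j-\mathbb E[w_j\mid\sigma_j=\pm1]$. $\square$

For a random vector $V$ supported on the unrevealed sites of a posterior, put $\|V\|=(\mathbb E|V|_{\tilde\rho}^2)^{1/2}$. For random scalars $\alpha_j$, Cauchy–Schwarz at each site gives
$$\big|\big(\mathbb E[\alpha_jV_j]\big)_j\big|_\rho\le\max_j\big(\mathbb E[\alpha_j^2/r_j]\big)^{1/2}\,\|V\|.\tag{7}$$
This inequality replaces all union bounds over sites.

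## 4 Growth of the Covariance Error

**Lemma 4.1 (Regression Under Observation).** *Condition on the clocks. Let a tilde refer to either $\mu'$ or $\mu^*$, and let $x$ be supported on its unrevealed set. Then $x^\top Rx\le\mathbb E\,x^\top\tilde Rx$, and for every $f$,*
$$\langle x,\mathbb E\tilde u-u\rangle^2\le x^\top(\mathbb E\tilde R-R)x\cdot\mathrm{Var}f.$$

*Proof.* Let $m$ and $\tilde m$ be the prior and posterior means. Put $g=\langle\Sigma^{-1}x,\sigma-m\rangle$ and $\tilde g=\langle\tilde\Sigma^{-1}x,\sigma-\tilde m\rangle$. Then $\mathbb E[\tilde g\sigma]=x$ and $\mathbb E[\tilde gY]=0$, so $\mathbb E[\tilde g\xi]=-Px$. The centered variable $H=\tilde g+\langle x,\xi\rangle-g$ therefore satisfies
$$\mathbb EH^2=x^\top(\mathbb E\tilde\Sigma^{-1}-P-\Sigma^{-1})x=x^\top(\mathbb E\tilde R-R)x-\eta|x|^2.$$
Also $\mathbb E[Hf]=\langle x,\mathbb E\tilde u-u\rangle$. Both claims follow. $\square$

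**Proposition 4.2 (Error Transport).** $\;\|E-p^{-2}\,\mathbb EE'\|_{\rm op}\le C\varepsilon_*^2+o(1)$.

*Proof.* Fix a unit vector $z$.

*Upper bound.* Apply Lemma 4.1 to $x=\rho^{1/2}z_S$ and use Lemma 3.2(a). This gives $z_S^\top Ez_S\le\mathbb E[z^\top E'z\mid S]+o(1)$. The average of the left side over $S$ is $p^2z^\top Ez+p(1-p)\sum_jE_{jj}z_j^2$. By Lemma 3.2(b),
$$z^\top Ez\le p^{-2}\,\mathbb E\,z^\top E'z+o(1).$$

*Lower bound.* For $K\succeq0$ and $Q\succ0$,
$$x^\top(K+Q^{-1})^{-1}x=\min_y\big\{|y|_K^2+|x-Ky|_Q^2\big\},$$
which is concave in $Q$. So for positive definite $R_0$ and random positive definite $R_1$,
$$(K+R_0)^{-1}\preceq\mathbb E(K+R_1)^{-1}\quad\Longrightarrow\quad R_0^{-1}\preceq\mathbb ER_1^{-1}.\tag{8}$$

Put $Q=R^{-1}$ and reveal a single spin $\sigma_i$. By (1), the mean posterior covariance is $(K_{-i}+R_{-i})^{-1}$. By (8), the mean posterior value of $Q$ is at least
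$$(R_{-i})^{-1}=Q-Q\mathbf e_i\mathbf e_i^\top Q/Q_{ii}.$$

Let $x=\rho^{-1/2}z$ and $\phi(\tau)=\mathbb E\,x^\top Q_\tau x$, where the subscript refers to the Stage 1 posterior at time $\tau$. We have $\rho_\tau^{-1/2}Q_\tau\rho_\tau^{-1/2}=I-E_\tau+O(\varepsilon_*^2)$. Hence Lemma 3.2(a,b) gives
$$-\phi'(\tau)\le\mathbb E\sum_{i\in S_\tau}\frac{(Q_\tau x)_i^2}{(Q_\tau)_{ii}}\le2\phi(\tau)-e^{-\tau}+C\varepsilon_*^2+o(1).$$
Integrating the derivative of $e^{2\tau}(\phi(\tau)-e^{-\tau})$, we obtain
$$\phi(0)-1\le p^{-2}(\phi(t)-p)+C\varepsilon_*^2+o(1).$$

In Stage 2, $\Sigma'^{-1}-P=K_S+(R'-\eta I)\succ0$. By (2) and (8),
$$\phi(t)\le\mathbb E\,x_S^\top(R'-\eta I)^{-1}x_S=p-\mathbb E\,z^\top E'z+O(\varepsilon_*^2)+o(1).$$
Finally, $\phi(0)=1-z^\top Ez+O(\varepsilon_*^2)$. Combining the last three relations proves the lower bound. $\square$

## 5 Damping at Frequency π

For a model and a function $f$, define the *defect*
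$$\psi=\bar Df-KX-\chi=(\bar Df-u)+(R-\rho^{-1})X.\tag{9}$$
If $f$ is linear, then $\bar Df=u$, and $\rho^{1/2}\psi=E\rho^{-1/2}X$.

We shall identify $\psi_j$ with the error of a trapezoid rule. For a function $c$ on $\mathbb R$, put
$$\bar c(s)=\frac12\int_{s-1}^{s+1}c,\qquad\mathsf Tc(s)=\bar c(s)-\frac{c(s+1)+c(s-1)}2,\qquad\mathsf dc(s)=c(s+1)-c(s-1).$$

**Lemma 5.1 (Gaussian Average of a Trapezoid Error).** *Let $s\sim\mathcal N(0,v)$. There are bounded functions $\alpha,\hat\alpha$, depending only on $v$, such that $\mathbb E\alpha(s)^2\le\vartheta^2$ and, for every bounded smooth $c$,*
$$\mathbb E\,\mathsf Tc(s)=\mathbb E\big[\alpha(s)\,\mathsf Tc(s)+\hat\alpha(s)\,\mathsf dc(s)\big].$$

*Proof.* Let $\gamma$ be the density of $s$, and consider the subspace $\{\bar\Gamma/\gamma:\Gamma\in C_c(\mathbb R)\}$ of $L^2(\gamma)$. A function $\varphi$ orthogonal to it has $\bar\varphi=0$. It is therefore $2$-periodic, with mean zero over a period.

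Poisson summation gives
$$2\sum_{k\in\mathbb Z}\gamma(s+2k)=1+2\sum_{k\ge1}e^{-\pi^2k^2v/2}\cos(\pi ks).$$
Since $v\ge1$, every such $\varphi$ satisfies $|\int\varphi\gamma|\le3e^{-\pi^2v/2}\|\varphi\|_{L^2(\gamma)}$. The distance from the constant $1$ to the subspace is thus at most $3e^{-\pi^2v/2}$. Choose $\Gamma\in C_c(\mathbb R)$ so that $\alpha=1-\bar\Gamma/\gamma$ has norm at most $\vartheta$.

Integration by parts gives $\mathsf Tc(s)=-\frac12\int_{-1}^1y\,c'(s+y)\,dy$. Hence $\overline{\mathsf Tc}(s)=-\frac14\int_{-1}^1y\,\mathsf dc(s+y)\,dy$, and
$$\int\mathsf Tc\cdot\bar\Gamma=\int\overline{\mathsf Tc}\cdot\Gamma=\int\mathsf dc\cdot\hat\alpha\gamma,\qquad\hat\alpha(s)=-\frac1{4\gamma(s)}\int_{-1}^1y\,\Gamma(s-y)\,dy.$$
Both $\alpha$ and $\hat\alpha$ are bounded because $\Gamma$ has compact support. $\square$

Let $\nu_{j,s}$ be the law of $\sigma_{-j}$ obtained by substituting the real number $-s$ for $\sigma_j$ in the Gibbs weight. Define
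$$c_j(s)=\frac d{ds}\mathbb E_{\nu_{j,s}}f_j=-\mathrm{Cov}_{\nu_{j,s}}(w_j,f_j),\qquad T_j=\mathsf Tc_j(0),\qquad d_j=\mathsf dc_j(0).$$
Adding $sK\mathbf e_j$ to the field translates $c_j$ by $s$. It therefore changes $(T_j,d_j)$ to $(\mathsf Tc_j(s),\mathsf dc_j(s))$.

With $X^{j,\pm}=\mathrm{Cov}(\sigma,f\mid\sigma_j=\pm1)$, put
$$N=\mathrm{Var}f-|X|_K^2,\qquad\mathcal V=\frac14\sum_j\rho_j|X^{j,+}-X^{j,-}|_K^2.$$
Since $\mathrm{Var}f\ge X^\top\Sigma^{-1}X$, we have $N\ge X^\top RX\ge0.9|\chi|_\rho^2$. For linear $f$, $N=X^\top RX$. Set $\mathcal E^\circ(f)=0$ if $f$ is linear, and $\mathcal E^\circ(f)=\mathcal E(f)$ otherwise.

**Lemma 5.2 (Approximate Periodicity).** *For every model and every $f$:*

(a) $\;|d|_\rho+|\psi-T|_\rho\le C\sqrt{b(\mathcal V+N)}+o(1)\sqrt{\mathcal E^\circ(f)}$.

(b) *If spins are revealed at rate one, the posterior quantities satisfy*
$$\mathbb EN_\tau+\int_0^\tau\mathbb E\mathcal V_{\tau'}\,d\tau'\le e^{C\tau}N_0.$$

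*Proof.* (a) Conditioning on $\sigma_j=\pm1$ gives the law $\nu_{j,\mp1}$. Therefore
$$\chi_j=\bar D_jf-\bar c_j(0),\qquad(KX^{j,\pm})_j=c_j(\mp1)\mp\mathrm{Cov}(w_j,D_jf\mid\sigma_j=\pm1).$$
By (1),
$$(KX)_j=\sum_\pm\mathbb P(\sigma_j=\pm1)(KX^{j,\pm})_j+(K\Sigma)_{jj}\chi_j.$$
The conditional covariances with $D_jf$ vanish for linear $f$, and are otherwise controlled by Lemma 3.2(c). Up to vectors of $|\cdot|_\rho$-norm $o(1)\sqrt{\mathcal E^\circ(f)}$, we obtain
$$d_j=\big(K(X^{j,-}-X^{j,+})\big)_j,\qquad\psi_j=T_j+\tfrac12(\mathbb E\sigma_j)\,d_j-(K\Sigma)_{jj}\chi_j.$$
Now use $(Kx)_j^2\le b|x|_K^2$ and (6).

(b) By (1), the drift of $\mathrm{Var}f$ is $-|\chi|_\rho^2$. The drift of $|X|_K^2$ is
$$\mathcal V+\sum_i\big(|X-\chi_i\Sigma\mathbf e_i|_K^2-|X|_K^2\big)\ge\mathcal V-2X^\top K\Sigma\chi\ge\mathcal V-6|\chi|_\rho^2.$$
So the drift of $N$ is at most $CN-\mathcal V$, and Gronwall's inequality applies. $\square$

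**Proposition 5.3 (Damping).** *Let $f$ be either a fixed function, or a linear function whose coefficients depend on $S$. Then*
$$|\mathbb E\psi^*|_\rho\le\big(\vartheta\sqrt p+o(1)\big)\|\psi^*\|+o(1)\sqrt{\mathbb EN'+\mathcal E^\circ(f)}.$$

*Proof.* Apply Lemma 5.2(b) during Stage 3. Its duration is uniform on $[0,\sqrt b]$, so $\mathbb EN^*\le2\,\mathbb EN'$ and $\mathbb E\mathcal V^*\le2b^{-1/2}\,\mathbb EN'$. Lemma 5.2(a) then gives
$$\|d^*\|+\|\psi^*-T^*\|\le o(1)\sqrt{\mathbb EN'+\mathcal E^\circ(f)}.\tag{10}$$

Fix $j$, and condition on $\sigma$ and the clocks. The field of $\mu^*$ is then a fixed vector plus $\xi_{S^*}$.

Suppose that $j\in S^*$ and $P\succeq vK'\mathbf e_j\mathbf e_j^\top K'$. We can write $\xi=sK'\mathbf e_j+\xi^0$, where $s\sim\mathcal N(0,v)$ is independent of the Gaussian vector $\xi^0$. Varying $s$ moves the field along column $j$ of the interaction of $\mu^*$. So Lemma 5.1 applies conditionally on $\xi^0$. In this case set $(\alpha_j,\hat\alpha_j)=(\alpha(s),\hat\alpha(s))$.

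If $j\in S^*$ and the matrix inequality fails, set $(\alpha_j,\hat\alpha_j)=(1,0)$. If $j\notin S^*$, set both to zero. Then
$$\mathbb ET_j^*=\mathbb E[\alpha_jT_j^*+\hat\alpha_jd_j^*].$$
The multipliers are bounded by $C$, and $\mathbb E\alpha_j^2\le p\vartheta^2+o(1)$ by Lemma 3.1. By (7) and Lemma 3.2(a),
$$|\mathbb ET^*|_\rho\le(\vartheta\sqrt p+o(1))\|T^*\|+C\|d^*\|.$$
Using (7) and (10) to replace $T^*$ by $\psi^*$ completes the proof. $\square$

## 6 Proof of Theorem 2.1

Take $\beta_0=\pi^2/2-\delta/2$ and $\beta_1=\pi^2/2-\delta/4$. Since $\beta_1<\pi^2/2$, we can fix $t\ge5$ with
$$\frac{3\vartheta}p=12\exp\Big(-t\Big(\frac{\pi^2}{2\beta_1}-1\Big)\Big)\le\frac\varepsilon8.\tag{11}$$

**Step 1: the covariance error contracts.** Fix a model and a unit vector $z$. Put $x=\rho^{1/2}z_S$ and $f(\sigma)=\langle(K'+\rho^{-1})x,\sigma\rangle$. Then $X'=x-\Sigma'(R'-\rho^{-1})x$. By Lemma 3.2(a), with an error $o(1)$ in mean square,
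$$\rho'^{-1/2}X'=z_S-(\rho'^{-1/2}\Sigma'\rho'^{-1/2})E'z_S+o(1).$$
The matrix in parentheses has norm at most $2$, and $\mathbb E|z_S|^2=p$. Hence $\mathbb EN'\le2p$. By (9) and Lemma 5.2(b), $\|\psi^*\|\le\varepsilon_*\|\chi^*\|\le3\varepsilon_*\sqrt p$. Proposition 5.3 now gives
$$|\mathbb E\psi^*|_\rho\le3\vartheta p\,\varepsilon_*+o(1).\tag{12}$$
Also $\rho'^{1/2}\psi'=E'\rho'^{-1/2}X'$. Applying (7) with $\alpha_j=\sqrt{r_j}-1$ yields
$$\big|\rho^{1/2}\mathbb E\psi'-(\mathbb EE')z\big|\le C\varepsilon_*^2+o(1).\tag{13}$$

It remains to compare $\mathbb E\psi'$ with $\mathbb E\psi^*$. Since $f$ is linear, $\psi=RX-\chi$. On unrevealed sites $RX=u-KX$, and the coefficients $u_j$ stay fixed during Stage 3. By (1), in terms of the current posterior, the drifts of $RX$ and $X$ are
$$-RX+\big(K\Sigma-\mathrm{diag}(K\Sigma)\big)\chi\qquad\text{and}\qquad-\Sigma\chi.$$
By (6), (7) and Lemma 5.2(b), both $\mathbb E[RX]$ and $\rho^{-1}\mathbb EX$ change by $O(\sqrt b)$ in $|\cdot|_\rho$ during Stage 3. Here $\rho$ is the original variance matrix. At either end of the stage, (7) with $\alpha_j=1-r_j$ gives $|\mathbb E\chi-\rho^{-1}\mathbb EX|_\rho=o(1)$. Thus $|\mathbb E\psi^*-\mathbb E\psi'|_\rho=o(1)$.

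Combine this with (11)–(13) and Proposition 4.2, and take the supremum over models. We find
$$\varepsilon_*\le\tfrac18\varepsilon_*+C\varepsilon_*^2+o(1)\qquad\text{whenever }\varepsilon_*\le\tfrac1{10}.\tag{14}$$

**Step 2: removing the assumption on $\varepsilon_*$.** For fixed $n$ and $\ell$, we claim that $\varepsilon_*(\beta)$ is continuous in $\beta$. Changing $K$ by $s$ in operator norm changes every probability, and hence every variance, by a factor in $[e^{-ns},e^{ns}]$. Comparison with $K=0$ bounds $\rho^{1/2}\Sigma^{-1}\rho^{1/2}$ uniformly in $h$. So $E$ is uniformly continuous in $K$ on bounded sets, uniformly in $h$. The claim follows because, for $\beta'<\beta$,
$$(\beta'/\beta)\,\mathcal K(\beta)\subset\mathcal K(\beta')\subset\mathcal K(\beta).$$

Choose $\varepsilon_0\le1/10$ with $C\varepsilon_0\le1/4$ in (14). Then $\varepsilon_*\le\varepsilon_0$ implies $\varepsilon_*=o(1)$. Since $\varepsilon_*(0)=0$, continuity shows that for large $\ell$ the value $\varepsilon_0$ is never reached. Therefore $\varepsilon_*(\beta_0)=o(1)$, uniformly in $n$. This proves (a) on $\mathcal K(\beta_0)$.

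**Step 3: the gap.** Let $\Theta\ge1$ be the least constant such that $|u|_\rho\le\Theta\sqrt{\mathcal E(f)}$ for every model and every $f$. For fixed $n$ it is finite, by comparison with product measures. Reveal all spins at rate one. By (1) and (6),
$$\mathrm{Var}f=\int_0^\infty\mathbb E|\chi_\tau|_{\rho_\tau}^2\,d\tau\le\frac{\Theta^2}{(1-\varepsilon_*)^2}\int_0^\infty e^{-\tau}\mathcal E(f)\,d\tau=\frac{\Theta^2\,\mathcal E(f)}{(1-\varepsilon_*)^2}.\tag{15}$$

Now normalize $\mathcal E(f)=1$ and run the three stages. Each site lies in $S^*$ with the same probability $p-o(1)$, and $\mathbb E\,\mathcal E^*(f)\le p$. Since $\varepsilon_*=o(1)$, Lemma 4.1, Lemma 3.2(a) and (15) give
$$\big|u_{S^*}-\mathbb E[u^*\mid\text{clocks}]\big|_\rho\le o(1)\Theta.$$
Averaging over the clocks and using (9) and (7), we get
$$p|u|_\rho\le|\mathbb E\bar D^*f|_\rho+|\mathbb E\psi^*|_\rho+o(1)\Theta.$$

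The first term on the right is at most $p+o(1)$, by Lemma 3.2(c) and (7) with $\alpha_j=\mathbf 1_{j\in S^*}$. For the second, (9) gives $\|\psi^*\|\le3\Theta\sqrt p$, and $\mathbb EN'\le\mathrm{Var}f\le2\Theta^2$. Proposition 5.3 bounds it by $(3\vartheta p+o(1))\Theta$. Hence
$$\Theta\le1+(3\vartheta+o(1))\Theta.$$
By (11), $\Theta^2(1-\varepsilon_*)^{-2}\le(1-\varepsilon)^{-1}$ for large $\ell$. With (6) and (15), this proves (b) on $\mathcal K(\beta_0)$.

**Step 4: condition (3) implies $K\in\mathcal K(\beta_0)$.** The function $\kappa$ is an increasing bijection of $[0,\infty)$. If $y=\kappa(x)$, then $x=y\Lambda(x)$, so
$$\Lambda(x)\le\ell+\ln(1+y)+\ln\Lambda(x)\le\ell+\ln(1+y)+\frac{\ln\ell}\ell\Lambda(x).$$
Thus $B=\kappa^{-1}(K)$ satisfies
$$B_{jj}\le\frac{\ell K_{jj}+(K\ln(I+K))_{jj}}{1-(\ln\ell)/\ell}.$$
Fix $\ell$ large enough for Steps 1–3 and for $(\pi^2/2-3\delta/4)/(1-(\ln\ell)/\ell)\le\beta_0$. Set $b_0=\delta/(4\ell)$. Then (3) implies $B_{jj}\le\beta_0$. Neither $\ell$ nor $b_0$ depends on $n$. $\square$

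## 7 Sharp Threshold and Explicit Obstructions

The obstruction is a mean-field version of the smooth phase of an integer-valued height model. A sum of an odd number of spins avoids zero, and many coupled sums amplify this into symmetry breaking.

**Lemma 7.1 (Parity Obstruction).** *Let $0<\beta\le1/4$, and let $M$ be the least odd integer at least $2e^{\pi^2/(2\beta)}$. Put $F(x)=\mathbb E\,e^{-\beta(U-x)^2/2}$, where $U$ is a sum of $M$ independent uniform signs.*

(a) *$F(1)>F(0)$. So the compact symmetric set $\mathcal M$ of maximizers of $F$ omits $0$.*

(b) *On $L$ blocks of $M$ spins, let*
$$K=\beta\big(I_L-L^{-1}\mathbf 1\mathbf 1^\top\big)\otimes\mathbf 1_M\mathbf 1_M^\top,$$
*and let $\bar U$ be the average block sum. Fix $\tau>0$ and let $L\to\infty$. Under $\mu_{-K,0}$, for some $c_\tau>0$ and each $x\in\mathcal M$,*
$$\mathbb P(\mathrm{dist}(\bar U,\mathcal M)>\tau)\le e^{-c_\tau L},\qquad\mathbb P(|\bar U-x|\le\tau)=e^{-o(L)}.$$

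*Proof.* (a) We have $F(x)=\mathbb E[\cos^M(\phi)\cos(x\phi)]$ with $\phi\sim\mathcal N(0,\beta)$. The function $g(\phi)=\sum_ke^{-(\phi+2\pi k)^2/(2\beta)}$ takes values in $[e^{-\pi^2/(2\beta)},2]$. Since $M$ is odd,
$$\sqrt{2\pi\beta}\,\big(F(1)-F(0)\big)=\int_{-\pi/2}^{\pi/2}\cos^M\!\phi\,\big[(1+\cos\phi)g(\pi+\phi)-(1-\cos\phi)g(\phi)\big]d\phi.$$
On this interval $1-\cos\phi\le\sin^2\phi$, and $\int\cos^M\sin^2=\frac1{M+2}\int\cos^M$. The right side is therefore at least $\big(e^{-\pi^2/(2\beta)}-\frac2{M+2}\big)\int\cos^M>0$.

(b) With block sums $U_k$, we have $\sigma^\top K\sigma=\beta\sum_k(U_k-\bar U)^2$. Completing the square shows that $\bar U$ plus an independent $\mathcal N(0,1/(\beta L))$ variable has density proportional to $F^L$. Both estimates follow from Laplace's principle and the Gaussian tail bound. $\square$

**Theorem 7.2 (The Threshold Constant Is π²/2).**

(a) ***Below the threshold.*** *For $\delta,\varepsilon\in(0,1)$ there is $a_0$ with the following property. If $a\ge a_0$ and $0\le b\le(\pi^2/2-\delta)/\ln a$, then for all $J\in\mathcal J(a,b)$ and all $h$,*
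$$\lambda_1(-L_G)\ge1-\varepsilon,\qquad\Sigma\preceq((1-\varepsilon)I-J)^{-1}.$$

(b) ***At the threshold.*** *Fix $a\ge e^{20}$ and $b=\pi^2/(2\ln a)$. There is $c>0$ such that $\mathcal J(a,b)$ contains matrices of arbitrarily large size $n$ whose zero-field gap is at most $e^{-cn}$. Moreover, approximating $Z(J,0)$ within a factor $e^{cn}$ is NP-hard on $\mathcal J(a,b)$.*

(c) ***Log-concavity.*** *Let $\sigma_i$ be independent uniform signs. Let $s_n$ be the infimum of $s$ such that $\sum_{i\le n}\sigma_ix_i$ plus independent $\mathcal N(0,sI)$ noise has a log-concave density, for all vectors $|x_i|\le1$ in every dimension. Then $s_n/\ln n\to2/\pi^2$.*

*In particular, $b_c(a)\ln a\to\pi^2/2$ as $a\to\infty$.*

*Proof.* (a) The matrix $K=bI-J\succeq0$ has $K_{jj}=b$ and $(K\ln(I+K))_{jj}\le b\ln(1+a+b)$. For large $a$, Theorem 2.1 applies with $\delta/2$.

(b) Here $b<1/4$. Take a rational $\beta<b$ so close to $b$ that $\beta M\le3\beta e^{\pi^2/(2\beta)}<a$. The matrix $K$ of Lemma 7.1 has constant diagonal below $\beta$ and norm $\beta M$. So $J=K_{11}I-K$ lies in $\mathcal J(\beta M,\beta)$.

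Let $f=\mathrm{sign}\,\bar U$. By symmetry and Lemma 7.1, $\mathrm{Var}f\to1$ as $L\to\infty$. On the other hand, $\mathcal E(f)\le LM\,\mathbb P(|\bar U|\le2/L)$, which is exponentially small in $n=LM$.

For hardness we use a Max-Cut gadget reduction, in the manner of [9]. Let $H$ be a cubic graph on $k$ vertices. Place a copy of the system at each vertex, and add $-\gamma L\sum_{ij\in H}\bar U_i\bar U_j$ to the exponent. This perturbs the coupling matrix by a zero-diagonal matrix of norm at most $3M\gamma$. For small rational $\gamma>0$ the result stays in $\mathcal J(a,b)$.

Let $Z_H$ be its partition function, and $Z_0$ that of one copy. Put $x_*=\max\mathcal M$ and $\mathrm{OPT}=2\,\mathrm{maxcut}(H)-3k/2$. Given $\tau\in(0,1)$, also require $6M^2\gamma<c_\tau$, and then fix $L$ large. We claim that
$$\Big|\frac1{\gamma L}\ln\frac{Z_H}{Z_0^k}-x_*^2\,\mathrm{OPT}\Big|\le C_a\tau k.\tag{16}$$

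For the lower bound, restrict each $\bar U_i$ to within $\tau$ of $\pm x_*$, with signs given by a maximum cut. Under independent copies this has probability $e^{-o(L)k}$.

For the upper bound, let $W$ count the vertices with $|\bar U_i|>x_*+\tau$. By multilinearity,
$$-\sum_{ij\in H}\bar U_i\bar U_j\le(x_*+\tau)^2\,\mathrm{OPT}+6M^2W.$$
Under independent copies, $\mathbb Ee^{6M^2\gamma LW}\le2^k$. This proves (16).

There is $c_1>0$ such that estimating the maximum cut of a cubic graph within additive error $c_1k$ is NP-hard [16]. The parameters $M,L,\gamma$ do not depend on $H$, and $n=kLM$. Taking $\tau$ small and then $c$ small proves the assertion.

(c) Let $V$ have columns $x_i$, and put $K=V^\top V/s$. The log-density at $y$ has Hessian $-I/s+V\Sigma V^\top/s^2$, where $\Sigma$ is the covariance of $\mu_{-K,V^\top y/s}$. For $s\ge1$ we have $K_{jj}\le1/s$ and $(K\ln(I+K))_{jj}\le\ln(1+n)/s$. If $s\ge(2/\pi^2+\delta)\ln n$ and $n$ is large, Theorem 2.1(a) gives $V\Sigma V^\top\preceq sI$. The density is then log-concave.

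Conversely, let $s=(2/\pi^2)\ln(n/3)$ and $\beta=1/s$, so that $M\le n$ for large $n$. In dimension one, take $M$ vectors equal to $1$ and the rest zero. The density is proportional to the even function $F$, and $F(1)>F(0)$, so it is not log-concave. No smaller $s$ works, because Gaussian convolution preserves log-concavity. $\square$

The class $\mathcal J(a,b)$ is closed under principal submatrices. Under the hypotheses of (a), the standard reduction from counting to sampling therefore gives a fully polynomial randomized approximation scheme for $Z(J,0)$.

The matrices in Lemma 7.1 have arbitrarily small diagonal and satisfy $(K\ln(I+K))_{jj}\le\beta\ln(1+\beta M)<\pi^2/2$. So Theorem 2.1 fails for $\delta=0$, whatever the value of $b_0$.

## 8 Discussion and Open Directions

When $\lambda_{\max}(J)=b$ is small and $J$ has zero diagonal, negative eigenvalues are harmless up to size $e^{(\pi^2/2-o(1))/b}$. Beyond that size, the lattice structure of spin sums can cause a phase transition. Three questions remain.

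1. **Finite $a$.** Our result is asymptotic, and we give no explicit value of $b_0$ or $a_0$. The full curve $b_c(a)$ is not determined.
2. **Entropy.** We prove a Poincaré inequality under (3). Does (3) also give a dimension-free modified log-Sobolev inequality?
3. **Other spin spaces.** The frequency $\pi$ enters only through Lemma 5.1. For Potts or other lattice-valued spins, one may expect the shortest vectors of the dual lattice to play this role.

## References

[1] L. Eriksson, "Anisotropic Hubbard–Stratonovich sub-Gaussian concentration, spectral-span Glauber gaps, free-energy sandwiches, and projective stability for frustrated Ising spin systems," AIRR.SCIENCE, ARR-2026-0EV4CG9NGD8M6948, 2026.

[2] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, vol. 276, pp. 2582–2588, 2019.

[3] R. Eldan, F. Koehler, and O. Zeitouni, "A spectral condition for spectral gap: fast mixing in high-temperature Ising models," *Probab. Theory Related Fields*, vol. 182, pp. 1035–1051, 2022.

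[4] N. Anari, F. Koehler, and T.-D. Vuong, "Trickle-down in localization schemes and applications," *STOC*, 2024.

[5] F. Koehler, H. Lee, and A. Risteski, "Sampling approximately low-rank Ising models: MCMC meets variational methods," *COLT*, 2022.

[6] D. Mikulincer and Y. Sohn, "Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation," arXiv:2512.22803, 2025.

[7] S. Wang, "Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at β < 1/2," arXiv:2608.22159, 2026.

[8] H. Guo, D. A. Spielman, and X. Zhang, "Subgaussian vector balancing by an Ising model," arXiv:2610.18639, 2026.

[9] A. Galanis, A. Kalavasis, and A. V. Kandiros, "On sampling from Ising models with spectral constraints," *APPROX/RANDOM*, 2024.

[10] Y. Chen and R. Eldan, "Localization schemes: a framework for proving mixing bounds for Markov chains," *FOCS*, 2022.

[11] N. Anari, K. Liu, and S. Oveis Gharan, "Spectral independence in high-dimensional expanders and applications to the hardcore model," *FOCS*, 2020.

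[12] I. Oppenheim, "Local spectral expansion approach to high dimensional expanders, Part I: descent of spectral gaps," *Discrete Comput. Geom.*, vol. 59, pp. 293–330, 2018.

[13] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, pp. 366–389, 1976.

[14] K. Liu, S. Mohanty, A. Rajaraman, and D. X. Wu, "Fast mixing in sparse random Ising models," arXiv:2405.06616, 2024.

[15] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, 2012.

[16] P. Berman and M. Karpinski, "On some tighter inapproximability results," *ICALP*, 1999.
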